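# SHARP CONDITIONS ON THE ITERATES OF A MANN TYPE TSENG METHOD FOR QUASI-MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a variational inequality that has a dual solution and whose operator $A$ is Lipschitz continuous and quasi-monotone. Li and Dong proved that a Mann type Tseng method converges strongly to the minimum-norm dual solution if $A$ is sequentially weakly continuous and no weak cluster point of the iterates is a zero of $A$. We show that these two hypotheses can be replaced by $\|Ay^k\|/\sqrt{\alpha_k}\to\infty$, where $y^k$ are the projected points and $\alpha_k$ the damping weights. For nonincreasing weights and every $M$, the bound $\|Ay^k\|\ge M\sqrt{\alpha_k}$ does not imply convergence in $\mathbb R^2$. In $\mathbb R^4$ it does not even determine a dual solution: one run can come from operators whose unique dual solutions fill a line. Dimension four is the least in which this can happen.

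**Keywords.** Dual solution; Lower bound; Quasi-monotone mapping; Tseng's extragradient method.

**2020 Mathematics Subject Classification.** 47J20, 65K15, 90C33.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathscr H$, and let $A:\mathscr H\to\mathscr H$. The *variational inequality problem* asks for $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C,\tag{1.1}$$
and its *dual*, or Minty, problem asks for $x^*\in C$ with
$$\langle Ax,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.2}$$
Write $S$ and $S_D=S_D(A)$ for the two solution sets. The set $S_D$ is closed and convex, and $S_D\subseteq S$ when $A$ is continuous.

Korpelevich's extragradient method [5] and Tseng's variant with one projection [9] were designed for monotone operators. For a quasi-monotone operator, the main obstacle is that zeros of $A$ in $C$ solve (1.1) but need not solve (1.2). Liu and Yang [8] obtained weak convergence of Tseng's method when only finitely many such zeros lie outside $S_D$. Wang, Liu and Yang [10] relaxed finiteness to a separation property, and obtained strong convergence to a point of $S$ under an additional growth condition. Other results, such as those in [1, 6], assume that $A$ has no zero in $C$.

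Li and Dong [7] placed the hypothesis on the iterates instead. For sequentially weakly continuous $A$, their method (Algorithm 1 below) converges strongly to $P_{S_D}0$ provided no weak cluster point of the iterates is a zero of $A$. The method computes the numbers $g_k=\|Ay^k\|$ as it runs, which suggests two questions. How fast may $g_k$ tend to zero before convergence is lost? And when convergence is lost, can a dual solution still be recovered from the run, by averaging or in any other way?

We answer both questions in terms of the damping weights $\alpha_k$ and the dimension of the affine hull of $C$.

| $\dim C$ | critical scale for convergence to $P_{S_D}0$ | critical scale for determining a dual solution |
|---|---|---|
| $1$ | $\alpha_k$ | $\alpha_k$ |
| $2$ or $3$ | $\sqrt{\alpha_k}$ | $\alpha_k$ |
| at least $4$, possibly infinite | $\sqrt{\alpha_k}$ | $\sqrt{\alpha_k}$ |

An entry $\gamma_k$ means two things. First, $g_k/\gamma_k\to\infty$ implies the property for every Lipschitz quasi-monotone operator with $S_D\neq\emptyset$. Second, if $\{\alpha_k\}$ is nonincreasing, then for every $M$ the property fails for some run with $g_k\ge M\gamma_k$ for all $k$. These counterexamples have $C=\mathscr H$ and satisfy all standing assumptions of [7].

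Our planar example is a rotation whose speed vanishes on a circle. Brito, Lara and Yuan [4] used a field of this kind to show that the proximal point algorithm can fail to converge. Here the speed also depends on the angle, so that the damping pushes the iterates away from the solution and sustains a speed of order $\sqrt{\alpha_k}$. The examples in dimensions three and four are modelled on the classical curves of constant width.

Section 2 collects the tools. Section 3 proves the positive results, and Section 4 constructs the examples. Section 5 concludes.

## 2. Preliminaries

We write $P_K$ for the projection onto a closed convex set $K$, and $s_+=\max\{s,0\}$.

**Definition 2.1.** An operator $A$ is *quasi-monotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in\mathscr H$.

Equivalently, $\langle Ax,y-x\rangle$ and $\langle Ay,x-y\rangle$ are never both positive. Monotone operators have this property, and multiplication by a nonnegative function preserves it.

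**Lemma 2.1.** [11] *Let $s_k\ge0$ and $s_{k+1}\le(1-\alpha_k)s_k+\alpha_kb_k$ for large $k$, where $\alpha_k\in(0,1)$, $\sum\alpha_k=\infty$ and $\limsup b_k\le0$. Then $s_k\to0$.*

The next lemma is a quantitative form of a standard perturbation argument; compare [2, 8] and [7, Lemma 3.3].

**Lemma 2.2.** *Let $A$ be continuous and quasi-monotone. Let $v\in\mathscr H$, and let $Y$ be a bounded set with $\inf_{y\in Y}\langle Av,y-v\rangle>0$. Then there is $\delta>0$ such that*
$$\langle Ay,y-v\rangle\ge\delta\|Ay\|,\quad\forall y\in Y.$$

*Proof.* Choose $\delta$ so that $\langle Av',y-v'\rangle>0$ whenever $y\in Y$ and $\|v'-v\|\le\delta$. Then $\langle Ay,y-v'\rangle\ge0$. Minimize over $v'$. □

## 3. Main Results

We use the following conditions.

**Condition 3.1.** $S_D\ne\emptyset$.

**Condition 3.2.** $A$ is quasi-monotone and $L$-Lipschitz continuous on $\mathscr H$ for some $L>0$.

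**Condition 3.3.** $\theta,\lambda_1>0$, $\mu\in(0,1)$, $\xi_k\ge0$ and $\Lambda:=\lambda_1+\sum\xi_k<\infty$. Moreover, $\alpha_k\in(0,1)$, $\alpha_k\to0$, $\sum\alpha_k=\infty$, $0<\varepsilon_k=o(\alpha_k)$, and $0<\beta_0\le\beta_k\le1-\alpha_k$.

Condition 3.3 is in force throughout. An operator satisfying Conditions 3.1 and 3.2 is called *admissible*.

### 3.1. Algorithm

We study the method of [7] with its stopping test omitted.

**Algorithm 1.** Choose $x^0,x^1\in\mathscr H$. For $k\ge1$, compute
$$\begin{aligned}
w^k&=x^k+\theta_k(x^k-x^{k-1}),&\theta_k&=\min\{\theta,\ \varepsilon_k/\|x^k-x^{k-1}\|\},\\
y^k&=P_C(w^k-\lambda_kAw^k),&z^k&=y^k-\lambda_k(Ay^k-Aw^k),\\
x^{k+1}&=(1-\alpha_k-\beta_k)w^k+\beta_kz^k,&\lambda_{k+1}&=\min\Big\{\frac{\mu\|w^k-y^k\|}{\|Aw^k-Ay^k\|},\ \lambda_k+\xi_k\Big\}.
\end{aligned}$$
A quotient with zero denominator is read as $+\infty$. We put
$$g_k=\|Ay^k\|,\qquad r_k=\|w^k-y^k\|.$$

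**Definition 3.1.** A *run* consists of these sequences together with the values $Aw^k$ and $Ay^k$. An operator $\tilde A$ is *consistent* with the run if it is admissible and agrees with $A$ at every $w^k$ and $y^k$. The run *determines a dual solution* if some point belongs to $S_D(\tilde A)$ for every consistent $\tilde A$.

All consistent operators generate the same run. So if a run does not determine a dual solution, then any rule that selects a point using only $C$ and the whole infinite run is wrong for some admissible operator.

### 3.2. Convergence analysis

**Lemma 3.1.** *Let $A$ be admissible. Then the run is bounded and $\min\{\lambda_1,\mu/L\}\le\lambda_k\le\Lambda$. There is $c_0>0$ such that, for each $v\in C$ and all large $k$,*
$$c_0r_k\le\|w^k-z^k\|\le2r_k,\qquad \lambda_k\langle Ay^k,y^k-v\rangle\le\langle w^k-z^k,y^k-v\rangle,\tag{3.1}$$
$$\begin{aligned}\|x^{k+1}-v\|^2\le{}&(1-\alpha_k)\|x^k-v\|^2-c_0r_k^2-2\beta_k\lambda_k\langle Ay^k,y^k-v\rangle\\&+2\alpha_k\langle v,v-x^{k+1}\rangle+O(\varepsilon_k).\end{aligned}\tag{3.2}$$
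*In particular, $\|x^{k+1}-x^k\|=O(r_k+\alpha_k)$ and*
$$\|x^{k+1}-v\|^2\le\|x^k-v\|^2-c_0r_k^2-2\beta_k\lambda_k\langle Ay^k,y^k-v\rangle+O(\alpha_k).\tag{3.3}$$

*Proof.* We follow [7], keeping the term that contains $Ay^k$. The bounds on $\lambda_k$ follow by induction. Since $\lambda_{k+1}\le\lambda_k+\xi_k$, the steps converge to a positive limit. Fix $\mu'\in(\mu,1)$. Then $\|z^k-y^k\|\le\mu'r_k$ for large $k$, which gives the first part of (3.1). The second part is the projection inequality for $y^k$. Consequently,
$$\begin{aligned}\|z^k-v\|^2&=\|w^k-v\|^2-r_k^2+\|z^k-y^k\|^2-2\langle w^k-z^k,y^k-v\rangle\\&\le\|w^k-v\|^2-(1-\mu'^2)r_k^2-2\lambda_k\langle Ay^k,y^k-v\rangle.\end{aligned}\tag{3.4}$$
For $v\in S_D$ this yields
$$\|x^{k+1}-v\|\le(1-\alpha_k)\|x^k-v\|+\alpha_k(\|v\|+\varepsilon_k/\alpha_k).\tag{3.5}$$
Hence $x^k$ and $w^k$ are bounded, and by (3.4) so are $z^k$ and $y^k$.

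Finally, write $x^{k+1}-v=U-\alpha_kv$, where $U=(1-\alpha_k-\beta_k)(w^k-v)+\beta_k(z^k-v)$. Then
$$\|x^{k+1}-v\|^2\le\|U\|^2+2\alpha_k\langle v,v-x^{k+1}\rangle.$$
Convexity of the squared norm, (3.4) and $\|w^k-x^k\|\le\varepsilon_k$ give (3.2). □

**Theorem 3.1.** *Let $A$ be admissible. Then $x^k$ converges strongly to $p=P_{S_D}0$ in each of the following cases:*

(a) *$(g_k+r_k)/\sqrt{\alpha_k}\to\infty$, which holds in particular if $g_k/\sqrt{\alpha_k}\to\infty$;*

(b) *$g_k/\alpha_k\to\infty$ and $\dim C=1$;*

(c) *$g_k/\alpha_k\to\infty$ and $x^k$ converges strongly to some point.*

*Proof.* By (3.2) with $v=p$ and Lemma 2.1, it suffices to show that $\limsup b_k\le0$, where
$$b_k=2\langle p,p-x^{k+1}\rangle-\frac{c_0r_k^2+2\beta_k\lambda_k\langle Ay^k,y^k-p\rangle}{\alpha_k}.$$
Suppose that along a subsequence $b_k\ge b>0$ and $y^k\rightharpoonup\bar x\in C$. Both terms in the numerator are nonnegative, so along this subsequence
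$$r_k=O(\sqrt{\alpha_k}),\qquad0\le\langle Ay^k,y^k-p\rangle=O(\alpha_k).\tag{3.6}$$
Thus $x^{k+1}\rightharpoonup\bar x$ and $\langle p,p-\bar x\rangle>0$. By the definition of $p$, this forces $\bar x\notin S_D$. Choose $v\in C$ with $\langle Av,\bar x-v\rangle>0$. By Lemma 2.2 there is $\delta>0$ such that, far enough along the subsequence,
$$\langle Ay^k,y^k-v\rangle\ge\delta g_k.\tag{3.7}$$

In case (a), (3.1) and (3.7) give $g_k=O(r_k)$. Then (3.6) contradicts the hypothesis.

In case (b), the points $y^k$, $v$ and $p$ are collinear, and $y^k\to\bar x\notin\{v,p\}$. Hence
$$\langle Ay^k,y^k-p\rangle=\frac{\|y^k-p\|}{\|y^k-v\|}\,\langle Ay^k,y^k-v\rangle.$$
Now (3.6) and (3.7) give $g_k=O(\alpha_k)$, a contradiction.

In case (c), $\beta_k(z^k-w^k)=x^{k+1}-(1-\alpha_k)w^k\to0$. So $r_k\to0$, the whole sequence $y^k$ tends to $\bar x$, and (3.7) holds for all large $k$. By (3.3), eventually $\|x^{k+1}-v\|^2\le\|x^k-v\|^2-\alpha_k$. This contradicts $\sum\alpha_k=\infty$. □

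**Remark 3.1.** Case (a) contains [7, Theorem 3.1]. Indeed, if (a) fails, then $g_k+r_k\to0$ along a subsequence. If $A$ is sequentially weakly continuous on $C$, some weak cluster point of $x^k$ is then a zero of $A$.

Case (a) also allows the limit itself to be a zero.

**Example 3.1.** Let $\{\alpha_k\}$ be nonincreasing and $C=\mathbb R\times\{0\}\subset\mathbb R^2$. Put $m(s)=\min\{(1-s)_+,1\}$ and
$$Ax=\frac{m(x_1)}{4\Lambda}\big(-m(x_1)^3,\,1\big).$$
This is a nonnegative multiple of a monotone operator, $p=(1,0)$, and $Ap=0$. For large $k$, the numbers $d_k=1-w_1^k$ satisfy
$$d_{k+1}\ge(1-\alpha_k)d_k+\alpha_k/2-m(w_1^k)^4/4.$$
Thus $d_{k+1}\ge d_k+\alpha_k/8$ if $d_k\le\alpha_k^{1/4}$, and $d_{k+1}\ge d_k/2$ otherwise. Hence eventually $d_k\ge\alpha_k^{1/4}/2$. Since $m(y_1^k)\ge m(w_1^k)/2$, we get $g_k\ge\alpha_k^{1/4}/(16\Lambda)$, so (a) holds.

### 3.3. Feasible sets of dimension at most three

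**Theorem 3.2.** *Let $A$ be admissible and $\dim C\le3$. If $g_k/\alpha_k\to\infty$, then the run determines a dual solution.*

*Proof.* Suppose not. Call $v\in C$ a *witness against* $z$ if $\langle\tilde Av,z-v\rangle>0$ for some consistent $\tilde A$. Then the witnesses against any $z\in C$ form a nonempty relatively open subset of $C$.

Let $v$ be a witness against $z$. By Lemma 2.2 for $\tilde A$ and by (3.3), there are $\delta>0$ and a neighbourhood of $z$ such that
$$\|x^{k+1}-v\|^2\le\|x^k-v\|^2-\delta g_k\tag{3.8}$$
whenever $k$ is large and $y^k$ lies in that neighbourhood.

The sets $S_D(\tilde A)$ are nonempty and have no common point, so their union contains two distinct points $q_1,q_2$.

**Claim 1.** There are intervals of indices $I_j$, with $\min I_j\to\infty$ and $\sum_{I_j}g_k\to\infty$, and numbers $d_1,d_2$, such that $r_k\to0$ and $\|x^k-q_i\|\to d_i$ uniformly for $k\in I_j$ as $j\to\infty$.

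The sequence $g_k$ is bounded and not summable. Given $j$, start at an index beyond $j$ after which $\alpha_k\le g_k/j^3$. Take $j$ consecutive blocks, each with $j\le\sum g_k\le j+\sup g_k$. The sum of $\alpha_k$ over all of them is $O(1/j)$.

The quantity $\|x^k-q_1\|^2+\|x^k-q_2\|^2$ is bounded, so on one block $I_j$ its net decrease is at most $O(1/j)$. By (3.3),
$$\|x^{k+1}-q_i\|^2\le\|x^k-q_i\|^2-c_0r_k^2+O(\alpha_k),\qquad i=1,2.$$
Hence each squared distance oscillates by $O(1/j)$ on $I_j$, and $\sum_{I_j}r_k^2=O(1/j)$. Passing to a subsequence proves the claim.

By compactness, the points $x^k,y^k$ with $k\in I_j$ uniformly approach
$$Z=\{z\in\operatorname{aff}C:\|z-q_1\|=d_1,\ \|z-q_2\|=d_2\},$$
and their increments within $I_j$ tend to zero. Since $\dim C\le3$, the set $Z$ is a circle or has at most two points. In the latter case, a subsequence of the blocks shrinks to one point of $C$. Then (3.8) bounds $\sum_{I_j}g_k$, which is impossible.

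So $Z$ is a circle. Parametrize it by angle as $\Gamma(t)$. Choose real numbers $t_k$, starting in $[0,2\pi]$ on each block, such that
$$\|x^k-\Gamma(t_k)\|+\|y^k-\Gamma(t_k)\|\to0,\qquad|t_{k+1}-t_k|\to0$$
uniformly within the blocks.

**Claim 2.** Let $v$ be a witness against $\Gamma(\tau)$, let $f(t)=\|\Gamma(t)-v\|^2$, and suppose $f'(\tau)\ne0$. Then there is an open interval $J\ni\tau$ such that, for large $j$, (3.8) holds whenever $k\in I_j$ and $t_k\in J$. Moreover, for each nondegenerate compact interval $J'\subset J$ and all large $j$, the sequence $(t_k)_{k\in I_j}$ does not cross $J'$ in the direction in which $f$ increases.

The first assertion holds for every short enough $J$, and we may take $f$ strictly monotone on $J$. Since the increments tend to zero, a crossing contains indices $k<l$ with $t_k,\dots,t_l\in J$ and with $t_k,t_l$ on opposite sides of $J'$. Then
$$\|x^l-v\|^2-\|x^k-v\|^2\ge\max_{J'}f-\min_{J'}f-o(1)>0,$$
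contrary to (3.8).

**Claim 3.** The numbers $t_k$ are bounded uniformly over the blocks.

Otherwise, after reversing the orientation if necessary, infinitely many blocks reach $6\pi$. Then $Z\subset C$, so its centre $\bar z$ lies in $C$. Choose $v\in C$ and a consistent $\tilde A$ with $\langle\tilde Av,\bar z-v\rangle>0$. Moving $v$ slightly towards $\Gamma(0)$ if necessary, we may assume that $f$ is not constant.

Then $f'>0$ on an open half-circle. The endpoints of this half-circle have midpoint $\bar z$, so $\langle\tilde Av,\cdot-v\rangle$ is positive at one of them. Hence $v$ is a witness against some $\Gamma(\tau)$ with $f'(\tau)>0$, and we may take $\tau\in[3\pi,5\pi]$. Infinitely many blocks cross a neighbourhood of $\tau$ upwards, contrary to Claim 2.

We can now finish the proof. By Claims 1 and 3 and compactness, there is $\tau$ such that, for every $e>0$, the sums
$$\sum\{g_k:k\in I_j,\ |t_k-\tau|<e\}\tag{3.9}$$
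are unbounded in $j$. In particular, $\Gamma(\tau)\in C$. A nonempty relatively open subset of $C$ lies in no proper affine subspace of $\operatorname{aff}C$. So some witness $v$ against $\Gamma(\tau)$ has
$$f'(\tau)=2\langle\Gamma'(\tau),\Gamma(\tau)-v\rangle\ne0.$$

Take $J$ from Claim 2, and choose $e$ with $[\tau-2e,\tau+2e]\subset J$. If a block left $J$ between two visits to $(\tau-e,\tau+e)$, it would cross $[\tau+e,\tau+2e]$ or $[\tau-2e,\tau-e]$ in both directions. So for large $j$ the block stays in $J$ from its first such visit to its last. Summing (3.8) over this stay bounds (3.9), a contradiction. □

## 4. Examples and Lower Bounds

**Theorem 4.1.** *Fix any parameters satisfying Condition 3.3 with $\{\alpha_k\}$ nonincreasing. Let $M>0$ and $C=\mathscr H$. In each of the following spaces, some admissible operator has a run with the stated properties.*

(a) *In $\mathbb R$: $g_k\ge M\alpha_k$ for all $k$, and every sufficiently large number is the only dual solution of some consistent operator.*

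(b) *In $\mathbb R^2$: $g_k\ge M\sqrt{\alpha_k}$ for all $k$, and $x^k$ neither converges nor has a cluster point in $S_D$.*

(c) *In $\mathbb R^3$: $g_k\ge M\sqrt{\alpha_k}$ for all $k$, and the closed convex hull of all the points $x^k,w^k,y^k$ is disjoint from $S_D$.*

(d) *In $\mathbb R^4$: $g_k\ge M\sqrt{\alpha_k}$ for all $k$, and there is a line each of whose points is the only dual solution of some consistent operator.*

An example on a finite-dimensional space $E$ extends to any larger Hilbert space as $A\circ P_E$. This operator is admissible and sequentially weakly continuous. It has the same run, and its dual solution set is $S_D(A)+E^\perp$. Thus Theorem 4.1 gives all the negative assertions in the table.

### 4.1. The operator

Let $o=(-4,0,-1)\in\mathbb R^3$ and write $\zeta=x-o$. For $R>3$ and $\sigma\ge0$, put
$$G=\{x:\|\zeta\|\le R,\ \zeta_1^2+\zeta_2^2\ge\tfrac14\},\qquad n(\tau)=\frac{(-\sin\tau,\ \cos\tau,\ \sigma\sin3\tau)}{\sqrt{1+\sigma^2\sin^23\tau}}.$$
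Note that $n(\tau+\pi)=-n(\tau)$.

**Lemma 4.1.** *For fixed $R$ and small $\sigma$, there are smooth functions $t:G\to\mathbb R/2\pi\mathbb Z$ and $\rho,\eta:G\to\mathbb R$ with the following properties, where $\nu(x)=n(t(x))$.*

(i) *For $\sigma=0$ they are the cylindrical angle, radius and height of $\zeta$, and they converge to these in $C^2(G)$ as $\sigma\to0$.*

(ii) *$\langle n(\tau),\zeta\rangle$ has the sign of $\sin(t(x)-\tau)$ for every $\tau$.*

(iii) *$\nu,\nabla\rho,\nabla\eta$ are orthonormal.*

*Proof.* For $\sigma=0$, the function $\tau\mapsto\langle n(\tau),\zeta\rangle$ has exactly two zeros, both simple. This persists for small $\sigma$, uniformly on $G$, and the zeros always differ by $\pi$. The implicit function theorem gives $t$ and (ii).

For the other coordinates we use a parallel frame, as in [3]. Solutions of $e'=-\langle e,n'\rangle n$ that start in $n(0)^\perp$ stay in $n(\tau)^\perp$ and keep their inner products. Together with $n$, they define a continuous path of rotations. At $\tau=\pi$ the rotation sends $n(0)$ to $-n(0)$, so it acts on $n(0)^\perp$ as a reflection. The equation has period $\pi$, so these solutions have period $2\pi$.

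Let $e_1,e_3$ be the solutions starting at $(1,0,0)$ and $(0,0,1)$. Set $\rho=\langle\zeta,e_1(t)\rangle$ and $\eta=\langle\zeta,e_3(t)\rangle$. Each $e_i'(t)$ is parallel to $n(t)$, hence orthogonal to $\zeta$. Therefore $\nabla\rho=e_1(t)$ and $\nabla\eta=e_3(t)$, which proves (iii). Smooth dependence on $\sigma$ gives (i). □

Next we choose the speed. Put $a=\beta_0\lambda_1/2$ and $b=2\Lambda$. Take a smooth $2\pi$-periodic function $\Psi\ge0$ with $\Psi'(t)\le-20/a$ whenever $\cos t\le3/4$, and let $h=1/(1+b(\Psi')_+)$. Then
$$12\cos t-4-\omega h(t)\Psi'(t)\ge4\qquad\text{for all }t\text{ and all }\omega\in[a,b].\tag{4.1}$$
Indeed, if $\cos t\le3/4$, the left side is at least $-16+20$. Otherwise it is at least $5-1$.

With $\chi(x)=\min\{1,(R-\|\zeta\|)_+,(4\zeta_3-1)_+\}$, define
$$Ax=-\kappa\varphi(x)\nu(x),\qquad\varphi=\chi\,h(t)\min\{(\rho-1)_+^2,1\}\tag{4.2}$$
on $G$, and $A=0$ elsewhere. Once $\sigma$ is small in terms of $R$, the operator has a Lipschitz constant $L=O(\kappa)$ independent of $R$ and $\sigma$. We take $\kappa>0$ so small that $\Lambda L\le\mu$ and $\Lambda\kappa\le1/10$.

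By Lemma 4.1(ii), both $\langle\nu(x),x'-x\rangle$ and $\langle\nu(x'),x'-x\rangle$ have the sign of $\sin(t(x')-t(x))$. Hence $A$ is quasi-monotone. Also,
$$\langle Ax,x-q\rangle=\kappa\varphi(x)\langle n(t(x)),q-o\rangle,$$
and every angle occurs on $\{\varphi>0\}$. Since $n(\tau+\pi)=-n(\tau)$, a point $q$ lies in $S_D$ exactly when $q-o$ is orthogonal to every $n(\tau)$. Thus $S_D=\{o\}$ if $\sigma>0$, and $S_D$ is the vertical line through $o$ if $\sigma=0$.

### 4.2. The iterates

To allow for rescaling, we consider all sequences with $x^0=x^1=(T,0,0)$ and
$$\begin{gathered}w^k=x^k+\theta_k(x^k-x^{k-1}),\qquad y^k=w^k-\lambda_kAw^k,\\x^{k+1}=(1-\alpha_k)w^k-\beta_k\lambda_kAy^k,\end{gathered}\tag{4.3}$$
where $0\le\theta_k\le\theta$, $\|w^k-x^k\|\le\varepsilon_k$ and $\lambda_k\in[\lambda_1,\Lambda]$. Since $\Lambda L\le\mu$, the run of Algorithm 1 is such a sequence.

**Lemma 4.2.** *For each $\kappa$ as above, there are $T,R,\sigma_0,c_3>0$ such that, for $0\le\sigma\le\sigma_0$, every sequence (4.3) satisfies:*

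(i) *the third coordinates of $x^k,w^k,y^k$ lie in $[-1/4,1/4]$;*

(ii) *$\rho(w^k)>1$ and $\|Ay^k\|\ge c_3\sqrt{\alpha_k}$ for all $k$.*

*Moreover, $\liminf\|Ay^k\|/\sqrt{\alpha_k}\ge c_2$, where $c_2>0$ does not depend on $\kappa$.*

*Proof.* We choose an index $k_0$, then $T$, then $R$, and finally $\sigma_0$. The index $k_0$ is so large that $\varepsilon_k\le\alpha_k/10$ for $k\ge k_0$ and the estimates in Claim 2 hold. It depends only on $\kappa$ and the parameters of the algorithm.

Since $\|Ax\|\le\kappa$, for $k\le k_0$ the point $w^k$ differs from $\prod_{j<k}(1-\alpha_j)\,x^1$ by an amount bounded independently of $T,R,\sigma$. Choose $T$ so that these points have distance at least $3$ from the vertical line through $o$.

Since $\Lambda L\le\mu$, inequalities (3.4) and (3.5) hold for every $k$, with $v=o$, $\mu'=\mu$ and $z^k=w^k-\lambda_kAy^k$. Put
$$R=\|x^1-o\|+\|o\|+2\sup_k(\varepsilon_k/\alpha_k)+2.$$
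Then $\|w^k-o\|\le R-2$ and $\|y^k-o\|\le R-1$ for all $k$. We also record that
$$w^{k+1}=w^k-\beta_k\lambda_kAy^k-\alpha_kw^k+e^k,\qquad\|e^k\|\le\varepsilon_{k+1},\tag{4.4}$$
and that $(1-\mu)\|Aw^k\|\le\|Ay^k\|\le2\|Aw^k\|$.

**Claim 1.** Assertion (i) holds for small $\sigma$.

In this claim, constants may depend on $R$ and $k_0$, but not on $\sigma$. For $k\le k_0$, the third coordinates are $O(\sigma)$, because $|(Ax)_3|\le\kappa\sigma$ and $\theta_k\le\theta$.

Using a fixed cutoff, define a smooth function $u$ on the ball $\|\zeta\|\le R$ that equals $\eta-1$ where $\zeta_1^2+\zeta_2^2\ge9/16$ and equals $x_3$ where $\zeta_1^2+\zeta_2^2\le1/3$. Then $\langle\nabla u,A\rangle=0$, and $\iota:=\|u-x_3\|_{C^2}$ tends to $0$ with $\sigma$.

Comparing $\nabla u$ with its value at $y^k$ gives
$$u(w^k-\beta_k\lambda_kAy^k)-u(w^k)=O(\iota r_k^2).$$
Hence, for $k\ge k_0$, (4.4) and (3.4) yield
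$$\begin{aligned}|u(w^{k+1})|&\le(1-\alpha_k)|u(w^k)|+\alpha_k/10+O\big(\iota(\alpha_k+r_k^2)\big),\\\|w^{k+1}-o\|^2&\le(1-\alpha_k)\|w^k-o\|^2-\beta_0(1-\mu^2)r_k^2+O(\alpha_k).\end{aligned}$$
For a large constant $K$, the quantity $W_k=|u(w^k)|+K\iota\|w^k-o\|^2$ therefore satisfies
$$W_{k+1}\le(1-\alpha_k)W_k+\alpha_k\big(1/10+O(\iota)\big).$$
Thus $|w_3^k|\le1/8$ for all $k$ when $\sigma$ is small. For $k\ge k_0$, both $x^k$ and $y^k$ are within $1/10$ of $w^k$. This proves (i). In particular, $\chi(w^k)=\chi(y^k)=1$.

Now put
$$\delta_k=\rho(w^k)-1,\qquad t_k=t(w^k),\qquad V_k=\kappa\delta_k^3-\alpha_k\Psi(t_k).$$
The last term is a corrector of the kind used in averaging. Define $\Delta_k>0$ by $\kappa\Delta_k^2=c_1\sqrt{\alpha_k}$, where $c_1>0$ is chosen below and depends only on $\Lambda$.

**Claim 2.** $V_k\ge\kappa\Delta_k^3/9$ for all $k\ge k_0$.

For small $\sigma$ we have $\delta_k\ge1$ for $k\le k_0$. So the claim holds at $k_0$ if $k_0$ is large. Suppose it holds at $k$. Then $\delta_k\ge\Delta_k/3$, and $\Delta_k$ is a fixed multiple of $\alpha_k^{1/4}$.

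Claim 1 gives $\|w^k\|\le\delta_k+8$, and $\|Aw^k\|\le\kappa\delta_k$. By (4.4),
$$\|w^{k+1}-w^k\|\le\delta_k/5+\alpha_k(\delta_k+9)\le\delta_k/2.$$
Since $\|\nabla\rho\|=1$, the segment from $w^k$ to $w^{k+1}$ stays in $G$, and $\delta_{k+1}\ge\delta_k/2$.

*Case 1: $\delta_k>\Delta_k$.* Then
$$V_{k+1}\ge\kappa\Delta_k^3/8-\alpha_k\max\Psi\ge\kappa\Delta_k^3/9\ge\kappa\Delta_{k+1}^3/9.$$

*Case 2: $\delta_k\le\Delta_k$.* Then $r_k\le\Lambda\kappa\delta_k^2\le\Lambda c_1\sqrt{\alpha_k}$. All points involved lie in a fixed bounded region near $\{\rho=1\}$. There the first and second derivatives of $\rho$ and $t$ are bounded by absolute constants, so the following estimates are uniform in $T$, $R$ and small $\sigma$.

We have $\langle\nabla\rho(y^k),Ay^k\rangle=0$ and
$$\langle\nabla\rho(w^k),-w^k\rangle=\langle e_1(t_k),-o\rangle-\rho(w^k)=4\cos t_k-1-\delta_k+O(\sigma).$$
Taylor's formula applied to (4.4) gives
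$$\delta_{k+1}-\delta_k\ge\alpha_k\big(4\cos t_k-1-O(\sigma)-o(1)\big)-K_0r_k^2,$$
where $K_0$ is an absolute constant. Choose $c_1$ with $K_0\Lambda^2c_1^2\le1/10$. For large $k_0$ and small $\sigma$, we obtain
$$\delta_{k+1}-\delta_k\ge\alpha_k(4\cos t_k-4/3).\tag{4.5}$$

Next, $\rho(y^k)=\rho(w^k)+O(r_k^2)$ and $t(y^k)=t_k+O(r_k)$. Hence $\varphi(y^k)=h(t_k)\delta_k^2(1+o(1))$. Since $\langle\nabla t,\nu\rangle$ is close to $1$ in this region,
$$\Psi(t_{k+1})-\Psi(t_k)=\kappa\omega_kh(t_k)\Psi'(t_k)\delta_k^2+O(\alpha_k)\tag{4.6}$$
for some $\omega_k\in[a,b]$.

Now use $\alpha_{k+1}\le\alpha_k$, $\Psi\ge0$ and the convexity of $\delta^3$ on $[0,\infty)$. Together with (4.5), (4.6) and (4.1), these give
$$\begin{aligned}V_{k+1}-V_k&\ge\kappa\alpha_k\delta_k^2\big(12\cos t_k-4-\omega_kh(t_k)\Psi'(t_k)\big)-O(\alpha_k^2)\\&\ge\tfrac49c_1\alpha_k^{3/2}-O(\alpha_k^2)\ge0.\end{aligned}$$
Since $\Delta_{k+1}\le\Delta_k$, the claim follows.

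For $k\ge k_0$ we conclude that $\|Ay^k\|\ge c_2\sqrt{\alpha_k}$, where $c_2=(1-\mu)c_1(\min h)/9$. For $k\le k_0$ we have $\delta_k\ge1$, so $\|Ay^k\|\ge(1-\mu)\kappa\min h$. This proves (ii). □

### 4.3. Proof of Theorem 4.1

(a) Let $Ax=-\kappa(D-x)_+$ with $\kappa=\mu/\Lambda$ and $D\ge2\sup_k(\varepsilon_k/\alpha_k)$. Start at $x^0=x^1=0$. If $w^k\le D$, then $D-y^k=(1-\lambda_k\kappa)(D-w^k)$ and $z^k\le D$, so $x^{k+1}\le(1-\alpha_k)D$. By induction, $D-w^k\ge D\alpha_k/2$. Hence all $w^k$ and $y^k$ are less than $D$, and for large $D$,
$$g_k\ge\kappa(1-\mu)D\alpha_k/2\ge M\alpha_k.$$

For $q\ge D+1$, set $A_qx=Ax+(x-q)(1-|x-q|)_+$. This function is nonpositive to the left of $q$ and nonnegative to the right, with strict signs near $q$. So it is quasi-monotone, consistent with the run, and has $S_D(A_q)=\{q\}$.

For the remaining parts, take $A$ from (4.2) and Lemma 4.2. For $s\ge1$, the run of $x\mapsto sA(x/s)$ from $(sT,0,0)$ is $s$ times a sequence of the form (4.3). It therefore satisfies $g_k\ge sc_3\sqrt{\alpha_k}$. Fix $s\ge\max\{1,M/c_3\}$. The other asserted properties are invariant under this scaling, so we verify them in the unscaled coordinates.

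(b) Take $\sigma=0$ and restrict $A$ to the invariant plane $x_3=0$. Its only dual solution is $o'=(-4,0)$, and $\|w^k-o'\|>1$ for all $k$. So $o'$ is not a cluster point. Since $g_k/\alpha_k\to\infty$, Theorem 3.1(c) shows that $x^k$ cannot converge.

(c) Take $\sigma>0$. All the points lie in the slab $|x_3|\le1/4$, while $S_D=\{o\}$ and $o_3=-1$.

(d) Take $\sigma>0$, write points of $\mathbb R^4$ as $X=(x,\tau)$, and let
$$\bar AX=(1-|\tau|)_+\,(Ax,0).$$
This operator is admissible, and its dual solution set is $\{o\}\times\mathbb R$. It reproduces the run from (c) in the hyperplane $\tau=0$. Both the run and the support of $\bar A$ lie in $\{\zeta_3\ge1/4,\ |\tau|\le1\}$.

Given $q\in\mathbb R$, put $Q=(o,q)$ and define
$$BX=(0,0,-1,\tau-q),\qquad\psi(X)=(e-\|X-Q\|)_+\,\langle BX,X-Q\rangle_+,\qquad A_q=\bar A+\psi B,$$
where $e\in(0,1)$ satisfies $e(3+|q|)<1/4$. The ball of radius $e$ about $Q$ misses the run and the support of $\bar A$. So $A_q$ is a Lipschitz operator that agrees with $\bar A$ along the run.

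Since $B$ is monotone, $\psi B$ is quasi-monotone. If $\psi(X)>0$ and $\bar AY\ne0$, then
$$\langle BX,Y-X\rangle\le-\tfrac14+e+e(2+|q|)<0.$$
So no pair with one point in each support violates Definition 2.1, and $A_q$ is quasi-monotone.

The supports are disjoint, so $S_D(A_q)\subset\{o\}\times\mathbb R$. The definition of $\psi$ gives $Q\in S_D(A_q)$. If $q'\ne q$, take $X=(o,q+\vartheta(q'-q))$ with small $\vartheta>0$. Then $\psi(X)>0$ and
$$\langle BX,X-(o,q')\rangle=\vartheta(\vartheta-1)(q'-q)^2<0.$$
Hence $S_D(A_q)=\{Q\}$. □

**Remark 4.1.** Large constants can also be obtained without rescaling if constraints are allowed. Let $\mathcal J$ be the planar rotation by $\pi/2$, and take $\varphi,\rho$ from the unscaled example (b). On $\mathbb R^2\times\mathbb R$, with $C=\mathbb R^2\times\{0\}$ and $N>0$, put
$$\hat A(x,\tau)=\kappa\frac{\varphi(x)}{\rho(x)}\big(-\mathcal J(x-o'),\,N\big),$$
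read as zero where $\varphi=0$. This is a nonnegative multiple of a monotone operator, and its only dual solution has norm $4$.

For small $\kappa$, its Lipschitz constant is at most $\mu/\Lambda$, and the first two coordinates of its run satisfy (4.3). By (3.5) in the plane, $\limsup\rho(y^k)\le5$. Lemma 4.2 then gives $\liminf g_k/\sqrt{\alpha_k}\ge Nc_2/5$, while no cluster point is a dual solution. Since $N$ is arbitrary, the infinite limit in Theorem 3.1(a) cannot be replaced by a finite lower bound depending only on $L$, $\|p\|$ and the parameters.

## 5. Conclusion

For Lipschitz quasi-monotone problems with a dual solution, the cluster point and weak continuity hypotheses of [7] can be weakened to $\|Ay^k\|/\sqrt{\alpha_k}\to\infty$. For nonincreasing damping weights, this scale is optimal for convergence from dimension two onwards. From dimension four onwards, it is also optimal for every rule that extracts a dual solution from the run. In dimension at most three, the smaller scale $\alpha_k$ is critical for determining a dual solution. That result, Theorem 3.2, is an existence statement: it gives no finite procedure, and it does not assert that the point has minimum norm.
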